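# RATION: Round-Optimal Data Allocation for Federated CASH

Claude

*Autonomous unpublished manuscript*

## Abstract

FLASH (Alam et al., 2023) performs Combined Algorithm Selection and Hyperparameter optimization (CASH) in Federated Learning (FL) by giving more data only to promising algorithms. If loss reports have error at most σ, it selects an algorithm within 2σ of the best. The tolerance required for this guarantee can, however, prevent it from saving any training. We present RATION, which keeps the guarantee, needs no tolerance parameter, and attains the optimal trade-off between communication rounds and training cost.

Let $K$ be the smaller of the number of algorithms and the inverse of the smallest data fraction, and let the data fractions grow by a factor $q\le2$. We prove that
$$\Theta\!\left(\frac{\ln^2K}{\ln\rho\,\ln(q\rho)}\right)$$
rounds are necessary and sufficient to stay within a factor ρ of the least possible cost on every instance, for $1+K^{-1/4}\le\rho\le K$. For each fixed number $R$ of rounds we also determine the optimal factor $K^{r_R+o(1)}$. The exponents are $1,1,\frac23,\frac47,\frac{12}{23},\dots$, and $r_R\sim R^{-1/2}$. The lower bounds allow randomization.

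## 1 INTRODUCTION

**Motivation.** A server choosing among $J$ learning algorithms in an FL system spends two resources: training at the clients and rounds of communication. Training every algorithm on all the data takes one round. Training one algorithm a little at a time saves data but takes many rounds.

FLASH [Alam et al., 2023] evaluates algorithms on data fractions $a_0<\dots<a_M=1$ and retains those whose projected loss is within Δ of the best projection. Its analysis assumes convex loss curves with second derivative at most $B$, reports with error at most σ, and fractions at least δ apart. Its Lemma 1 and Theorem 2 state that if
$$\Delta>B+2\sigma+4\sigma/\delta,\tag{1}$$
then the optimal algorithm is trained throughout and the final choice is within 2σ of optimal. Its Theorem 3 promises a saving only on algorithms whose loss gap exceeds $B/2+2\sigma+4\sigma/\delta+\Delta$. These results leave open how much training the guarantee requires, and how the answer depends on the number of rounds.

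**RATION overview.** RATION ranks the algorithms by the smallest final loss consistent with their reports. The algorithms that still need data always form an initial segment of this ranking, although the server does not know its length. Each round spends a limited budget from the front of the ranking. The inner hyperparameter optimization (FL-HPO) of FLASH is used unchanged, so client data stay local.

**Summary of contributions.** Put $K=\min\{J,1/a_0\}$. The *overhead* of a protocol is the worst ratio of its cost to the least cost, on the same instance, of a protocol that always trains the optimum in full.

- We retain the loss guarantee of FLASH without condition (1), and we allow $B=\infty$ (Theorem 2).
- We determine, up to absolute constants, how many rounds overhead ρ requires (Theorem 5). FLASH has overhead at least $K/3$, while RATION has overhead $e^{O(\sqrt{\ln K})}$ with no more rounds. On the grid of ratio 1.5 used by FLASH, overhead $1+\eta$ takes $\Theta(\eta^{-1}\ln^2K)$ rounds for $K^{-1/4}\le\eta\le1$.
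- We determine the optimal exponent of $K$ for every fixed number of rounds (Theorem 6). Three rounds already give overhead $O(K^{2/3})$. The matching lower bound holds even if the output only has to be 2σ-optimal with constant probability.

## 2 RELATED WORK

**CASH and HPO in FL.** Our model is that of Alam et al. [2023]. Their Theorem 4 bounds σ in terms of client dissimilarity and can be substituted into our results. FLoRA [Zhou et al., 2022] gives related bounds for tuning a single algorithm.

**Incremental data allocation.** The closest centralized method is DAUB [Sabharwal et al., 2016], which repeatedly advances the learner with the most optimistic projection. With exact observations, its allocation is optimal up to a constant factor relative to those projections. It advances one learner at a time, so it may take order $JM$ rounds. Our Lemmas 1 and 3 adapt its argument, and that of Kahan [1991] for uncertain intervals, to inexact reports. Our contribution is the trade-off with rounds.

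Convex extrapolation is also used by Li et al. [2020] and, with confidence intervals, by Mohr and van Rijn [2021]. Work on improving bandits [Blum and Ravichandran, 2024; Blum et al., 2025] studies the reward attainable with a given sequential budget. Our Algorithm 2 borrows successive halving [Karnin et al., 2013; Jamieson and Talwalkar, 2016] and the idea of running several halving schedules [Li et al., 2017].

**Selection with limited adaptivity.** Meißner [2018] and Erlebach et al. [2023] study rounds of parallel queries to uncertain values, where one query reveals a value exactly. Here the server must also decide how far to train each candidate. Tao et al. [2019] and Tuynman and Degenne [2025] prove round lower bounds for stochastic bandits using sequences of increasingly hard instances. We use that general idea with a different construction. We know of no earlier tight trade-off between rounds and instance-wise cost for learning-curve selection.

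## 3 DATA ALLOCATION FORMULATION IN FL

Fix a grid $0<a_0<\dots<a_M=1$, an error level $\sigma\ge0$ and a bound $B\in[0,\infty]$. Let $\mathcal F$ be the class of convex functions on $[a_0,1]$ with $B$-Lipschitz derivative. For $B=\infty$ it contains all convex functions. We assume $K=\min\{J,1/a_0\}\ge2$.

An *instance* assigns to each algorithm $j$ a true loss curve $f_j\in\mathcal F$ and FL-HPO reports $y_j(a_m)$ with $|y_j(a_m)-f_j(a_m)|\le\sigma$. Write $\ell^*=\min_jf_j(1)$ and $\epsilon_j=f_j(1)-\ell^*$.

A *protocol* knows $J$, σ, $B$ and the grid, and may be randomized. It maintains an allowance $x_j\in[0,1]$ for each algorithm, initially zero. In one *round* it raises any allowances and then receives all reports $y_j(a_m)$ with $a_m\le x_j$. These FL-HPO calls do not depend on one another and can run concurrently. Algorithm $j$ is *finished* when $x_j=1$.

The training cost is $C=\sum_jx_j$. As in Theorem 3 of Alam et al., this counts the fraction of the data allocated to each algorithm.

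A protocol is *safe* if, on every instance, it almost surely finishes every algorithm with $\epsilon_j=0$. FLASH is safe under (1). Indeed, a chord of $f_j$ extrapolates to a value in $[f_j(1)-B/2,\,f_j(1)]$, and report errors move this value by at most $\sigma+2\sigma/\delta$.

The grid is *geometric with ratio* $q$ if $a_m=q^{m-M}$, where $1<q\le2$.

## 4 RATION FRAMEWORK

A curve *fits* a report if it is within σ of it. Define
$$L_j(x)=\inf\{g(1):g\in\mathcal F\text{ fits }y_j(a_m)\text{ for all }a_m\le x\},$$
$$U_j=\sup\{g(1):g\in\mathcal F\text{ fits all reports of }j\}.$$
The function $L_j$ is nondecreasing, and $U_j$ is known once $j$ is finished. For $B=\infty$, both are values of linear programs.

The *queue* lists the unfinished algorithms in increasing order of $L_j(x_j)$. RATION stops as soon as every unfinished $j$ satisfies
$$L_j(x_j)>\min\{U_i:i\text{ is finished}\},\tag{2}$$
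where the minimum of the empty set is $+\infty$. It returns the finished algorithm $j^\dagger$ with the smallest $y_j(1)$, together with its hyperparameters. There are two variants.

**Algorithm 1** (target overhead $\rho>1$)

1. Put $\gamma=\rho^{1/3}$ and $z=\min\{1,\gamma-1\}/K$. Let $D$ be the smaller of $\lceil\log_\gamma(1/z)\rceil$ and the number of grid points above $z$. Put $\beta=\gamma^{1/D}$.
2. In the first round, set every allowance to $z$.
3. In each later round, give the algorithms a *full raise* in queue order. A full raise takes $x_j$ to the larger of $\min\{1,\gamma x_j\}$ and the next grid point above $x_j$.
4. End the round when the queue is exhausted or the total cost has grown by the factor β. The last raise may be partial.

The second variant uses a schedule of exponents. Given $r\in(0,1]$, put $v_0=0$ and $b_1=r$. As long as $b_s<1$, define
$$v_s=\min\Big\{v\ge0:\ b_s+\sum_{u<s}(b_u-v)_+\le1\Big\},\qquad b_{s+1}=v_s+r.\tag{3}$$
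Let $N(r)$ be the first $s$ with $b_s\ge1$. Section B shows that it is finite.

**Algorithm 2** (at most $N(r)$ rounds)

1. For each $s<N(r)$ with $v_s>0$, create track $s$ with target $Z_s=K^{v_s-1}$.
2. In round $u<N(r)$, each track $s\ge u$ with $b_u>v_s$ selects the first $\lfloor JK^{v_s-1}/Z_s\rfloor$ algorithms of the queue, or all of them if there are fewer. It then multiplies $Z_s$ by $K^{b_u-v_s}$ and raises the selected allowances to at least $\min\{1,Z_s\}$.
3. In round $N(r)$, finish all algorithms.

Track $s$ tests the guess that the instance can be solved at cost $JK^{v_s-1}$. If the protocol is still running after round $s$, the guess was too small, and a larger budget is justified.

## 5 THEORETICAL ANALYSIS

All proofs are in the Supplementary Material below.

**Preliminaries.** Define
$$\tau=\min_jU_j,\qquad t_j=\min\big(\{a_m:L_j(a_m)>\tau\}\cup\{1\}\big),\qquad C^*=\sum_jt_j.$$
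Call $j$ *open* if $x_j<t_j$. Equivalently, $x_j<1$ and $L_j(x_j)\le\tau$.

**Loss Optimality Analysis.** The server does not know τ in advance, but the queue and the stopping rule do not need it.

**Lemma 1.** *The open algorithms form an initial segment of the queue. The stopping rule holds exactly when none is open. Every optimal algorithm has $t_j=1$, and $C^*\ge J/K$.*

**Theorem 2.** *On every grid and for every $B\in[0,\infty]$, both variants of RATION are safe, and*
$$|y_{j^\dagger}(1)-\ell^*|\le\sigma,\qquad f_{j^\dagger}(1)\le\ell^*+2\sigma.$$

The constant 2 cannot be reduced, since the constant curves σ and $-\sigma$ can produce identical reports. What can be improved is the price of the guarantee.

**Training Cost Analysis.** We first identify that price when rounds are unlimited.

**Lemma 3.** *Every safe protocol ends with $x_j\ge t_j$ for all $j$, and some safe protocol attains equality on every instance. If $B<\infty$ and $a'<a$ are grid points, then $t_j\le a$ whenever*
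$$\epsilon_j>(1-a')\Big(\frac{B(1-a)}2+\frac{4\sigma}{a-a'}\Big).$$

On a uniform grid of spacing δ, a gap above $B\delta^2+8\sigma$ therefore makes full training unnecessary. The bound for FLASH requires a gap above $3B/2+4\sigma+8\sigma/\delta$.

A protocol has *overhead at most* ρ if $\mathbb E\,C\le\rho C^*$ on every instance. By Lemma 3, it then costs at most ρ times as much as any safe protocol, including FLASH, on each instance. Exhaustive training has overhead at most $K$.

**Proposition 4.** *On a geometric grid with $\sigma>0$, FLASH has overhead at least $K/3$ for every $\Delta>0$.*

**Communication Analysis.** Our main result gives the number of rounds needed for a prescribed overhead.

**Theorem 5.** *On every grid, Algorithm 1 has overhead at most ρ and uses at most $1+D+D\log_\gamma(1/z)$ rounds.*

*Suppose the grid is geometric with ratio $q$, $\sigma>0$, and $1+K^{-1/4}\le\rho\le K$. Then the least number of rounds in which a safe protocol can have overhead at most ρ is*
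$$\Theta\!\left(\frac{\ln^2K}{\ln\rho\,\ln(q\rho)}\right),$$
*and Algorithm 1 attains it. The implied constants are absolute.*

FLASH uses $M+1>\log_2K$ rounds on such a grid. Taking $\ln\rho$ to be a large constant times $\sqrt{\ln K}$ gives the comparison stated in the introduction.

For a constant number of rounds we find the exact exponent. Put
$$r_R=\inf\{r\in(0,1]:N(r)\le R\}.$$

**Theorem 6.** *Let $R\ge1$.*

1. *On every grid, Algorithm 2 with a suitable $r$ uses at most $R$ rounds and has overhead at most $eR^2K^{r_R}$.*
2. *Fix $R$ and $0\le c<r_R$, and let the grid be geometric with $\sigma>0$. For every $R$-round protocol with overhead at most $K^c$, safe or not, there is an instance on which it returns a 2σ-optimal algorithm with probability $o(1)$ as $K\to\infty$.*
3. *We have $(r_1,\dots,r_5)=(1,1,\frac23,\frac47,\frac{12}{23})$ and $r_R=R^{-1/2}+O(1/R)$.*

Both lower bounds use only linear true curves, so they hold for every $B$.

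## 6 CONCLUSION

RATION provides the loss guarantee of FLASH with the optimal trade-off between rounds and training cost. Constant overhead takes order $\ln^2K$ rounds, and the best exponent for $R$ rounds decays as $R^{-1/2}$. The lower bounds use the worst-case report errors that the FLASH model permits, so more structured errors may allow fewer rounds. We have not determined the round complexity for $1<\rho<1+K^{-1/4}$, and we report no experiments.

# SUPPLEMENTARY MATERIAL

Throughout, $\lambda=\ln K$.

## A LOSS AND MINIMAL ALLOCATION

**Proof of Lemma 1.** An unfinished algorithm is open exactly when its key $L_j(x_j)$ is at most τ. This gives the first claim.

We always have $L_j(x)\le f_j(1)\le U_j$, so $\ell^*\le\tau$. Hence $t_j=1$ if $j$ is optimal or if $U_j=\tau$.

If no algorithm is open, then one with $U_j=\tau$ is finished. The right side of (2) then equals τ, and the rule holds. Conversely, that right side is always at least τ, so the rule implies that none is open. Finally, $C^*\ge\max\{1,Ja_0\}=J/K$. ∎

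**Proof of Theorem 2.** Both variants terminate by Section B. By Lemma 1, every optimal algorithm is then finished, so $y_{j^\dagger}(1)\le\ell^*+\sigma$. The remaining inequalities follow from $\ell^*\le f_{j^\dagger}(1)\le y_{j^\dagger}(1)+\sigma$. ∎

**Proof of Lemma 3.** The extrema defining $L_j$ and $U_j$ are attained when finite. For $B=\infty$ they are values of linear programs. For $B<\infty$, the curves fitting two or more reports form a compact set by Arzelà–Ascoli. With fewer reports, lines attain every final value.

Suppose a protocol ends with $x_j<t_j$ with positive probability. Change the instance as follows.

- Give $j$ a curve $g$ with $g(1)\le\tau$ that fits its reports below $t_j$. Keep those reports and make its later reports exact.
- Give each $i\ne j$ a curve attaining $U_i\ge\tau$, and keep its reports.

Algorithm $j$ is now optimal. The runs ending with $x_j<t_j$ are unchanged, so the protocol is not safe.

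To attain equality, repeatedly advance the head of the queue to its next grid point until (2) holds. By Lemma 1, only open algorithms are advanced.

For the last claim, let $g$ fit the reports up to $a$. By convexity, $g(1)$ is at least the extrapolation of its chord over $[a',a]$. Since $|g-f_j|\le2\sigma$ at both ends of the chord,
$$g(1)\ge f_j(1)-\frac B2(1-a)(1-a')-2\sigma-\frac{4\sigma(1-a)}{a-a'}.$$
Under the stated condition, the right side exceeds $\ell^*+2\sigma\ge\tau$. ∎

The remaining constructions use $p(a)=(a-a_0)/(1-a_0)$ and the following fact:
$$y_j(a_0)=-\sigma\ \text{ and }\ y_j(a_m)=\sigma+\theta p(a_m),\ m\ge1\quad\Longrightarrow\quad L_j(a_m)\ge\theta.\tag{4}$$
Indeed, a fitting curve has $g(a_0)\le0$, so convexity gives $\theta p(a_m)\le g(a_m)\le p(a_m)g(1)$.

**Proof of Proposition 4.** We may assume $K>3$, so $M\ge2$. Take $f_1=0$ and $f_j=\Delta p/2$ for $j>1$. Let every report at $a_0$ be $-\sigma$, and let the reports at interior grid points be $f_j+\sigma$. Put $y_1(1)=-\sigma$ and make the other final reports exact.

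Then $\tau\le0$, and (4) gives $C^*\le1+Ja_1\le3J/K$. FLASH prunes only from iteration $m=4$ onward, using chords through interior grid points. Its projections are σ and $\sigma+\Delta/2$. It therefore prunes nothing and pays $J$. ∎

## B UPPER BOUNDS

**Proof of the upper bound in Theorem 5.** Call a round after the first *complete* if every algorithm open at its start receives a full raise. An algorithm that is open now was open at all earlier times, and $D$ full raises finish it. Hence there are at most $D$ complete rounds.

In an incomplete round, the budget runs out inside the open segment of the queue. So only open algorithms are raised, and the cost grows by exactly the factor β. The cost starts at $Jz$ and never exceeds $J$. There are therefore at most $\log_\beta(1/z)=D\log_\gamma(1/z)$ incomplete rounds.

To bound the cost, put
$$V=\sum_j\min\{x_j,\max(z,\gamma t_j)\}\le C.$$
After the first round, $C=V$. Raising an open algorithm leaves $x_j\le\gamma t_j$, because $t_j$ is a grid point above the old allowance. An incomplete round therefore adds the same amount to $C$ and $V$, and does not increase $C/V$. A complete round multiplies $C/V$ by at most β. Since $Jz\le(\gamma-1)C^*$,
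$$C\le\beta^DV\le\gamma(Jz+\gamma C^*)\le\gamma(2\gamma-1)C^*\le\rho C^*.$$

In the stated range of ρ, we have $\ln(1/z)=O(\lambda)$. On a geometric grid,
$$D\le\lceil\ln(1/z)/\ln\max(\gamma,q)\rceil=O(\lambda/\ln(q\rho)).$$
This gives the claimed number of rounds. ∎

**Proof of Theorem 6(3).** Let $r<1$. In (3), $b_1=b_2=r$, and induction shows that $b_s$ and $v_s$ are nondecreasing. Also $v_s\le b_{s-1}$ for $s\ge2$, and the inequality in (3) is an equality at $v_s$ whenever $v_s>0$.

If the recursion never ended, $b_s$ would converge. Then $b_u-v_s\ge r/2$ for all large $u<s$, contradicting (3). So $N=N(r)$ is finite.

Define
$$\Phi(w)=\sum_{u<N:\ b_u\le w}(b_u+r-w)_+ .$$
It is supported on $[r,1+r]$ and has integral $(N-1)r^2/2$. For $r\le w<1$, choose $s$ with $b_s\le w<b_{s+1}$. Then $s\ge2$ and $v_{s-1}\le w-r<v_s\le b_{s-1}$. In particular $v_s>0$, and
$$\Phi(w)\ge\sum_{u<s}(b_u-v_s)_+=1-b_s\ge1-w,$$
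$$\Phi(w)\le2r+\sum_{u<s-1}(b_u-v_{s-1})_+\le2r+1-b_{s-1}\le1-w+3r.$$
The function Φ is nonincreasing beyond $b_{N-1}<1$, so $\Phi\le3r$ on $[1,1+r]$. Integration gives
$$(1-r)^2\le(N(r)-1)\,r^2\le(1-r)^2+6r\le(1+2r)^2.$$
Hence $r_R=R^{-1/2}+O(1/R)$.

For the small values, $b_1=b_2=r$ gives $r_1=r_2=1$. If $r<1/2$, then $b_3=r$ and $b_4,b_5\le2r<1$. For $r\ge1/2$, direct substitution gives $b_3=3r-1$ and, if $r<2/3$, $b_4=(7r-2)/2$. For $1/2\le r<4/7$, the condition $b_5\ge1$ reads
$$b_4+\sum_{u\le3}(b_u-1+r)=\tfrac{23}2r-5\ge1.$$
These formulas give $r_3$, $r_4$ and $r_5$. ∎

**Proof of Theorem 6(1).** Choose $r\le r_R+1/\lambda$ with $N(r)\le R$. Consider track $s$, put $h=K^{v_s-1}<1$, and suppose $C^*\le Jh$.

We claim that at most $Jh/Z_s$ algorithms are open after each round. This holds initially, when $Z_s=h$. If it holds before the track acts, then the track selects every open algorithm, by Lemma 1. Any algorithm still open afterwards has $t_j>\min\{1,Z_s\}$ for the new target. There are at most $C^*/Z_s$ such algorithms, and there are none if $Z_s\ge1$. This proves the claim.

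By (3), after round $s$ we have
$$\log_KZ_s=v_s-1+\sum_{u\le s}(b_u-v_s)_+\ge0.$$
So the protocol has stopped by then.

Consequently, round $s+1$ takes place only if $C^*\ge JK^{v_s-1}$. For $v_s=0$, this inequality holds by Lemma 1. In round $u$, each track spends at most $JK^{b_u-1}\le K^rC^*$. Round $N(r)$ obeys the same bound, since $b_{N(r)}\ge1$. There are at most $R$ tracks and $R$ rounds, so
$$C\le R^2K^rC^*\le eR^2K^{r_R}C^*.\qquad∎$$

## C THE HARD INSTANCES

We divide the algorithms into pools of increasing difficulty. Each pool hides one algorithm that may turn out to be optimal. Until that algorithm is finished, work on later pools may be wasted.

**Construction.** Fix $\varepsilon>0$ and let $K$ be large in terms of ε. Take scales
$$SK^{\varepsilon-1}\le h_1<\dots<h_S<1,\qquad H_k=h_1+\dots+h_k.\tag{5}$$
Form pools $P_1,\dots,P_S$, each of size $n=\lfloor J/(2S)\rfloor\ge J/(4S)$. The remaining algorithms, at least $J/2$ of them, form $P_{S+1}$.

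For $j\in P_i$ with $i\le S$, draw independent variables $T_j$ with $\Pr(T_j>x)=\min\{1,h_i/x\}$. In $P_{S+1}$, set $T_j=\infty$. Let $V_i=\{j\in P_i:T_j>1\}$. If $V_i$ is nonempty, choose its *candidate* $j_i$ uniformly from it, using fresh randomness.

We have $nh_i\ge JK^{\varepsilon-1}/4\ge\max\{Ja_1,K^\varepsilon/4\}$. By Chernoff's bound, the event
$$\mathcal E=\{|V_i|\ge nh_i/2\text{ for all }i\le S\}$$
has probability at least $1-1/K$.

Put $\bar\theta=2\sigma/p(a_{M-1})>2\sigma$, and choose $0<\theta_1<\dots<\theta_{S+1}<\bar\theta-2\sigma$. In the *reference instance* $I_0$, every true curve is $\bar\theta p$. The reports of $j\in P_i$ are $y_j(a_0)=-\sigma$, $y_j(1)=\bar\theta$, and, for $0<m<M$,
$$y_j(a_m)=\begin{cases}\sigma+\theta_i\,p(a_m)&\text{if }T_j>a_m,\\ \sigma+\bar\theta\,p(a_m)&\text{otherwise.}\end{cases}$$
Their errors are at most σ, because $\bar\theta p(a_m)\le2\sigma$ for $m<M$.

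Instance $I_k$ differs from $I_0$ only at $j_k$. Its true curve becomes $\theta_kp$ and its final report becomes $\theta_k-\sigma$. This is again a valid instance, and $j_k$ is its only 2σ-optimal algorithm.

**The reference run.** Run an $R$-round protocol on $I_0$, padding with empty rounds if necessary. Let $x_j(s)$ and $C(s)$ be the allowances and the cost after round $s$. Let $s_k$ be the round in which $j_k$ is finished. Put $s_k=R$ if that never happens, and $s_k=0$ if $V_k$ is empty. With the same random choices, the run on $I_k$ makes the same requests through round $s_k$.

**Lemma 7.** *If the protocol has overhead at most ρ, then for $k\le S$,*
$$\mathbb E\,C(s_k)\le3\rho\lambda nH_k.\tag{6}$$
*If it is also safe, then*
$$\mathbb E\Big[\sum_{i>k}\sum_{j\in P_i}(x_j(s_k)-a_1)_++\sum_{i<k}\sum_{j\in P_i}(x_j(s_k)-qT_j)_+\Big]\le3(\rho-1)\lambda nH_k.\tag{7}$$

*Proof.* Both random quantities vanish when $V_k$ is empty, so consider the event that $I_k$ is defined. On $I_k$ we have $\tau\le\theta_k$. By (4), $t_j\le a_1$ in the pools after $k$.

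In the pools up to $k$, we have $t_j\le\min\{1,qT_j\}$. To see this, note that $T_j\ge h_1\ge a_1$. If $T_j\le a_{M-1}$, apply (4) at the first grid point not below $T_j$. Otherwise $qT_j>1$.

For $j\in P_i$ we have $\mathbb E\min\{1,T_j\}=h_i(1+\ln(1/h_i))\le h_i(1+\lambda)$. Thus
$$\mathbb E\big[C^*(I_k);\,V_k\ne\emptyset\big]\le Ja_1+2(1+\lambda)nH_k\le3\lambda nH_k.$$
The cost on $I_k$ is at least $C(s_k)$, which proves (6).

A safe protocol ends on $I_k$ with $x_j\ge\max\{t_j,x_j(s_k)\}$, by Lemma 3. Its cost therefore exceeds $C^*(I_k)$ by at least $\sum_j(x_j(s_k)-t_j)_+$. This proves (7). ∎

For $j\in P_i$ with $i\le S$, put $X_j(s)=\max\{h_i,x_j(s)\}$. The candidate's growth in round $s$ is
$$w_{i,s}=X_{j_i}(s)/X_{j_i}(s-1).$$
Let $\psi(u)=u-1-\ln u$ for $u\ge1$, and $\psi(u)=0$ otherwise. Write $\mathbb E'$ for expectation restricted to $\mathcal E$, that is, $\mathbb E'Y=\mathbb E[Y\mathbf 1_{\mathcal E}]$.

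**Lemma 8.** *For $i\le S$ and $1\le s\le R$, with the convention $0/0=0$,*
$$\mathbb E'\big[(w_{i,s}-1)/C(s)\big]\le2/(nh_i).\tag{8}$$
*If the protocol is safe and has overhead at most ρ, then for $k\le S$,*
$$\sum_{k<i\le S}h_i\,\mathbb E'\sum_{s\le s_k}\ln w_{i,s}\;+\;\sum_{i<k}h_i\,\mathbb E'\sum_{s\le s_k}\psi(w_{i,s}/q)\;\le\;6(\rho-1)\lambda H_k.\tag{9}$$

*Proof.* Fix $i$. Let the σ-field $\mathcal G_s$ record:

- the protocol's randomness and its history before round $s$;
- all variables and candidates of the other pools;
- for each $j\in P_i$, the value $T_j$ if $T_j\le x_j(s-1)$, and otherwise only the event $A_{j,s}=\{T_j>x_j(s-1)\}$.

The requests of round $s$ are $\mathcal G_s$-measurable. So is the event $\{s\le s_k\}$ for $k\ne i$.

On $A_{j,s}$, moving $T_j$ to any other value above $x_j(s-1)$ changes nothing that is recorded. By independence, $T_j/X_j(s-1)$ then has conditional tail probability $1/v$ at each $v\ge1$. In particular,
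$$\Pr(T_j>1\mid\mathcal G_s)=X_j(s-1)\mathbf 1_{A_{j,s}}.$$
The reference run does not depend on which member of $V_i$ is the candidate. Hence, for nonnegative $\mathcal G_s$-measurable variables $F_{j,s}$,
$$\mathbb E'F_{j_i,s}\le\frac2{nh_i}\,\mathbb E\sum_{j\in V_i}F_{j,s}=\frac2{nh_i}\,\mathbb E\sum_{j\in P_i}F_{j,s}\,X_j(s-1)\mathbf 1_{A_{j,s}}.\tag{10}$$

Write $w=X_j(s)/X_j(s-1)$. Taking $F_{j,s}=(w-1)/C(s)$ gives (8), since the increments of the $X_j$ sum to at most $C(s)$.

For $i>k$, take $F_{j,s}=(w-1)\mathbf 1\{s\le s_k\}$ and sum over $s$. The increments of $X_j$ telescope to $(x_j(s_k)-h_i)_+$. As $\ln w\le w-1$ and $h_i\ge a_1$,
$$h_i\,\mathbb E'\sum_{s\le s_k}\ln w_{i,s}\le\frac2n\,\mathbb E\sum_{j\in P_i}(x_j(s_k)-a_1)_+ .$$

For $i<k$, take $F_{j,s}=\psi(w/q)\mathbf 1\{s\le s_k\}$. Since $\psi(u)=\int_1^u(1-1/v)\,dv$ for $u\ge1$, on $A_{j,s}$ we have
$$\mathbb E\big[(x_j(s)-qT_j)_+\mid\mathcal G_s\big]=qX_j(s-1)\,\psi(w/q).$$
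For each $j$, the variable $(x_j(s)-qT_j)_+\mathbf 1_{A_{j,s}}$ is nonzero in at most one round, the one in which $x_j$ passes $T_j$. Therefore
$$h_i\,\mathbb E'\sum_{s\le s_k}\psi(w_{i,s}/q)\le\frac2n\,\mathbb E\sum_{j\in P_i}(x_j(s_k)-qT_j)_+ .$$
Summing over $i\ne k$ and applying (7) gives (9). ∎

## D LOWER BOUNDS

**Proof of the lower bound in Theorem 5.** Consider a safe $R$-round protocol with overhead at most ρ. Put $G=1+192(\rho-1)$, so that $\ln G\le192\ln\rho$.

We may assume that $K$ exceeds an absolute constant and that $\lambda\ge4(1+\ln G)$. Otherwise the expression in the theorem is bounded by an absolute constant, and $R\ge1$ suffices. Take
$$h_i=K^{-1/2}G^{i-1},\qquad S=1+\Big\lfloor\frac{\lambda}{4\ln G}\Big\rfloor.$$
Then $h_S\le K^{-1/4}$. Since $\rho-1\ge K^{-1/4}$, we have $S\le K^{3/8}$, so (5) holds with $\varepsilon=1/8$. Also $H_k\le Gh_k/(G-1)$, so the right side of (9) is at most $\lambda Gh_k/32$.

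*Step 1: many pools occupy disjoint sets of rounds.* On $\mathcal E$, the reference run almost surely finishes every candidate $j_i$. Otherwise it would also be a run on $I_i$ that violates safety. Thus
$$\sum_{s\le s_i}\ln w_{i,s}=\ln(1/h_i)\ge\lambda/4.$$
Let $u_i$ be the first round in which the partial sum reaches $\lambda/8$, and put $W_i=\{u_i,\dots,s_i\}$. Then
$$\sum_{s\in W_i}\ln w_{i,s}\ge\lambda/8.\tag{11}$$

Call pool $k$ *early* if $\mathcal E$ holds and $s_k<u_i$ for every $k<i\le S$. The sets $W_k$ of the early pools are pairwise disjoint. Since $h_i\ge Gh_k$ for $i>k$, the first sum in (9) gives
$$\mathbb E'\sum_{k<i\le S}\ \sum_{s\le s_k}\ln w_{i,s}\le\lambda/32.$$
If $\mathcal E$ holds and $k$ is not early, this double sum is at least $\lambda/8$. By Markov's inequality, each pool is early with probability at least $3/4-1/K\ge1/2$.

*Step 2: these sets are large on average.* Put $d=\lceil1/\ln G\rceil$. For $k=d+1,2d+1,\dots$ up to $S$, consider the block $Q=\{k-d,\dots,k-1\}$. For $i\in Q$ we have $h_k\le G^dh_i\le eGh_i$. The second sum in (9) therefore gives
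$$\sum_{i\in Q}\mathbb E'\sum_{s\le s_k}\psi(w_{i,s}/q)\le e\lambda G^2/32.\tag{12}$$

Let $\varphi(y)=e^y-1-y$ and $\alpha=8\ln G$. The ratio $\varphi(y)/y$ increases for $y>0$. By Jensen's inequality,
$$\varphi(\alpha)=\alpha^2\int_0^1(1-t)e^{\alpha t}\,dt\ge\tfrac12\alpha^2e^{\alpha/3},$$
so $\alpha/\varphi(\alpha)\le d/(4G^2)$. Treating the cases $\ln(w/q)\le\alpha$ and $\ln(w/q)>\alpha$ separately, we get
$$\ln w\le\ln q+\alpha+\frac d{4G^2}\,\psi(w/q)\qquad(w\ge1).$$

Insert this into (11) for each early $i\in Q$. For these pools $s_i<u_k\le s_k$, so (12) covers all rounds of $W_i$. Summing and taking expectations gives
$$\frac{d\lambda}{16}\le(\ln q+\alpha)\,\mathbb E\sum_{i\in Q\text{ early}}|W_i|+\frac{ed\lambda}{128}.$$
The expectation on the right is therefore at least $d\lambda/\big(32(\ln q+\alpha)\big)$.

Our assumption on λ implies $\lambda/(4\ln G)\ge d$. The blocks thus contain
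$$d\Big\lfloor\frac{\lambda}{4d\ln G}\Big\rfloor\ge\frac{\lambda}{8\ln G}$$
pools in total. By the disjointness in Step 1,
$$R\ge\frac{\lambda^2}{256\,\ln G\,(\ln q+8\ln G)}=\Omega\!\left(\frac{\ln^2K}{\ln\rho\,\ln(q\rho)}\right).\qquad∎$$

**Proof of Theorem 6(2).** Choose $r\in(c,r_R)$, and put $\varepsilon=(r-c)/2$ and $\rho=K^c$. Since $N(r)>R$, the schedule (3) has $b_1\le\dots\le b_R<1$.

Take as scales the distinct numbers $K^{v_s+\varepsilon-1}$ for $0\le s<R$. They are below 1, because $v_s+\varepsilon\le b_{s+1}<1$. There are $S\le R$ of them, so (5) holds with $\varepsilon/2$ in place of ε for large $K$.

Apply Markov's inequality to (6) and (8), using $nH_i\le Jh_i$ and $n\ge J/(4R)$. With probability at least $1-1/K-R(R+1)/\lambda=1-o(1)$, the event $\mathcal E$ holds and, for all $i\le S$ and $u\le R$,
$$C(s_i)\le3\rho\lambda^2Jh_i,\qquad w_{i,u}\le1+\frac{8R\lambda\,C(u)}{Jh_i}.\tag{13}$$

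On this event we prove by induction that $C(u)\le JK^{b_u-1}$ for $1\le u\le R$. Suppose this holds for $1\le u\le s$, where $0\le s<R$. Put $v=v_s+\varepsilon$, and let $i$ be the pool with $h_i=K^{v-1}$. We first check that
$$\omega:=v+\sum_{u\le s}(b_u-v)_+<1.$$
If $s=0$ or $v\ge b_s$, then $\omega=v<1$. Otherwise $\omega=b_s+\sum_{u<s}(b_u-v)_+$. If this last sum vanishes, then $\omega=b_s<1$. If it does not, it is strictly smaller than its value at $v_s$, and (3) gives $\omega<1$.

The number ω does not depend on $K$. By (13) and the induction hypothesis, for large $K$,
$$X_{j_i}(s)\le h_i\prod_{u\le s}\big(1+8R\lambda K^{b_u-v}\big)\le(9R\lambda)^RK^{\omega-1}<1.$$
So $j_i$ is unfinished after round $s$, and $s_i\ge s+1$. Using (13) again,
$$C(s+1)\le C(s_i)\le3\lambda^2K^{-\varepsilon}\,JK^{b_{s+1}-1}\le JK^{b_{s+1}-1}.$$
This completes the induction.

With probability $1-o(1)$, the reference run therefore finishes at most $JK^{b_R-1}=o(J)$ algorithms. The candidate $j_{S+1}$ is independent of this run and uniform on at least $J/2$ algorithms. So with probability $1-o(1)$ it is neither finished nor returned. In that case the run on $I_{S+1}$ is identical, and its output has gap $\bar\theta-\theta_{S+1}>2\sigma$. Averaging over the construction yields a fixed instance on which the success probability is $o(1)$. ∎
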